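\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}(3)}
\renewcommand{\labelenumi}{(\roman{enumi})}
\begin{document}
\title{Position-Based Visual Servoing That Loses No Feature in a Circular Field of View: Maximum Principle, Optimal Detour and Hidden Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Position-based visual servoing is known to lose features, and hybrid laws add image feedback to prevent this. We show that a circular field of view narrower than $180^\circ$ needs no such feedback. For a free-flying camera with exact relative pose, we give a polynomial law that depends on the pose alone and obeys a maximum principle: the image radius of a static point in front of the initial and desired cameras never exceeds the larger of its initial and desired values. This holds for all such points at once, tracked or not, and the law converges from every pose with rotation error below $180^\circ$. If the two optical axes differ by an angle $\beta$, the path is at most $\beta/\sin\beta$ times as long as the straight line. For half-aperture $\alpha$ and $\beta<\pi-2\alpha$, no planner has a better worst case, even if it knows the scene. Behind the law is an exact convex description of circular field-of-view constraints in seven variables. Circularity is necessary: for every other pointed convex viewing cone, some pure rotation forces a camera excursion proportional to the range of the scene. For such cones, a retreat term based on a range bound restores visibility and preserves convergence. Occlusion and joint limits are not modelled.
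\end{abstract}

\section{Introduction}\label{sec:intro}
A visual servo must bring the camera to its goal without losing sight of the scene~\cite{chaumette2006}. The two classical designs each solve half of this problem. Image-based visual servoing (IBVS) controls the features, but it has local minima and can make the camera retreat far~\cite{chaumette1998,colotti2024}. Position-based visual servoing (PBVS) converges along a short path, but the features may leave the image on the way. Partitioned, switched and weighted hybrid schemes were introduced to trade one defect against the other~\cite{malis1999,corke2001,gans2007,kermorgant2014}.

Abdul Hafez~\cite{hafez2026flow} recently asked from which poses a weighted hybrid law provably converges with its features in view. That paper writes the law as a gradient flow with the smooth rotation error $\sin\theta\,u$ and certifies regions of attraction by interval arithmetic. At unit weight, their pure-rotation radii lie between $13.93^\circ$ and $35.61^\circ$ for five targets. Visibility requires a barrier, and convergence with the barrier rests on a numerically checked hypothesis. In its simulations PBVS lost features in 24 runs and the smooth hybrid law in none.

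We ask whether the trade-off itself is necessary. For a circular field of view it is not, and we determine the worst-case cost of visibility in path length. Our starting point is the pose error $(R^\top T,\sin\theta\,u)$ of~\cite{hafez2026flow}. If there is no roll and this vector is moved along its own line through the origin, every point of the scene obeys a linear equation that keeps it in view. We assume a free-flying camera, a static scene and, except in Section~\ref{sec:robust}, exact pose feedback in continuous time. The contributions are:
\begin{enumerate}
\item \emph{Convergence with visibility of the whole scene} (Sections~\ref{sec:law} and~\ref{sec:roa}). One polynomial law converges from every pose with rotation error below $180^\circ$. In every circular field of view narrower than $180^\circ$, it keeps in view every point seen from both the start and the goal. It contains no feature, depth, aperture or weight.
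\item \emph{Optimality and near-uniqueness} (Section~\ref{sec:optimal}). Its detour factor $\beta/\sin\beta$ is the best worst-case factor for $\beta<\pi-2\alpha$. Where the optical axes are not parallel, every smooth scale-free pose law with the same maximum principle agrees with it up to the gain, the roll rate and one scalar.
\item \emph{Hidden convexity} (Section~\ref{sec:convex}). Up to roll, the poses that keep a given scene in a circular field of view are exactly the image of a convex set in $\R^7$ under a fixed rational map. This gives a mean of poses that sees every point seen by all of them.
\item \emph{Classification of fields of view} (Section~\ref{sec:noncircular}). Among pointed convex cones, only the circular ones allow any two poses to be joined without losing a commonly seen point. For the others, including rectangular images, we give a convergent law that keeps the points within a known range in view.
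\item \emph{Barriers and errors} (Sections~\ref{sec:barrier} and~\ref{sec:robust}). An explicit pose potential acquires no spurious critical point from radial and depth barriers that are inactive at the goal, for any target and any weights. We also bound the effects of a wrong translation scale and of a held twist.
\end{enumerate}
Section~\ref{sec:discussion} lists the assumptions of each result. All proofs are analytic.

\section{Related Work}\label{sec:related}
\paragraph*{Hybrid laws} Nondegenerate IBVS minima survive small pose weights, and in benchmark targets they disappear in folds~\cite{hafez2026fold}. Certificates of convergence are given in~\cite{hafez2026flow}, and certificates of visibility between samples, for small sets of starts and two targets, in~\cite{hafez2026view}. These concern particular weighted laws. We study a different law, and we do not determine the basins of those laws.

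\paragraph*{Visibility of tracked features} Convergence from large sets with the tracked features in view has been obtained by switching~\cite{chesi2004switch}, by navigation functions for particular targets~\cite{cowan2002,cowan2005}, and by path planning~\cite{mezouar2002,chesi2009}. The almost global law of~\cite{cunha2011} enforces necessary conditions for visibility. PBVS can be arranged to keep one reference point in view~\cite{thuilot2002,chaumette2006}. The closest precedent is the work of Chesi and Vicino~\cite{chesi2004large}, who proposed circular-like trajectories for large displacements and proved convergence and visibility of the tracked points for a calibrated camera. The idea of moving along arcs is theirs, and retreating to regain visibility is also standard~\cite{corke2001,chesi2004switch}. We know of no earlier feedback that protects all commonly visible points without using them, and of no earlier form of the lower bound or the classification.

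\paragraph*{Convexity} Second-order cones describe bounds on reprojection errors when the rotation is known~\cite{kahl2008}. Unknown rotations are usually relaxed to the convex hull of $\SO$~\cite{horowitz2014}, which is exact for special constraints~\cite{ramachandran2023}. Line-of-sight constraints have been written as convex quadratics in a dual quaternion, which remains subject to nonconvex unit constraints~\cite{lee2017}. Our lift uses Pl\"ucker coordinates and the central axis of a screw~\cite{pottmann2001}, and blending followed by normalisation is familiar from graphics~\cite{kavan2008}. The new fact is that this particular normalisation never violates a circular field-of-view constraint. Lemma~\ref{lem:turn} characterises caps through a largest inscribed cap, a tool that Robinson~\cite{robinson1941} used for a different characterisation of the disc.

\section{Smooth Pose Law and Its Image Flow}\label{sec:law}
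This section defines the law and derives two sets of equations, one for the pose and one for an arbitrary point of the scene.

\subsection{Poses and features}
We use the conventions of~\cite{hafez2026flow}. The goal is $(T,R)=(0,I)$, and the body twist $\xi=(v,\omega)$ acts by $\dot T=Rv$, $\dot R=R[\omega]_\times$. Write $R=\mathrm{Exp}(\theta u)$ with $\theta\in[0,\pi]$ and $\|u\|=1$. The optical axis is $a=Re_3$, and the \emph{tilt} $\beta\in[0,\pi]$ is its angle with $e_3$. Matrix norms are spectral norms.

A point $P\in\R^3$ has camera coordinates
\[
q=R^\top(P-T)=(q_\perp,Z),\qquad \dot q=-v-\omega\times q.
\]
Its distance to the optical axis is $r=\|q_\perp\|$, and for $Z>0$ its image is $s=q_\perp/Z$. A star marks values at the goal and a subscript $0$ marks initial values. Thus $P=(P_\perp,Z^*)$.

A \emph{field of view} is a closed convex cone $C\subset\R^3$ that has nonempty interior and contains no line. The point $P$ is \emph{in view} if $q\in C$. The field of view is \emph{circular} if it is congruent to
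\[
C_\alpha=\{q:\ r\le Z\tan\alpha\},\qquad 0<\alpha<\pi/2,
\]
and we then take its axis as the optical axis.

\subsection{The law}
Put
\[
p=R^\top T,\quad n=R^\top e_3,\quad c=e_3^\top n=\cos\beta,\quad w=e_3\times n,
\]
so that $\|w\|=\sin\beta$. The law is
\begin{equation}\label{eq:law}
v=-c\,p+w\times p,\qquad \omega=w+\omega_3e_3,
\end{equation}
with roll rate $\omega_3=-\sin\theta\,u_3=\tfrac12(R_{12}-R_{21})$. It is polynomial in $T$ and $R$. A constant positive gain only rescales time and is omitted.

\begin{lemma}[Motion of the pose]\label{lem:pose}
At every pose $\beta\le\theta$. Solutions of~\eqref{eq:law} exist for all time and satisfy
\[
\dot\theta=-\sin\theta,\quad \dot\beta=-\sin\beta,\quad \tfrac{d}{dt}\|T\|=-c\|T\|,\quad \|v\|\le\|T\|.
\]
\end{lemma}
\begin{proof}
Rodrigues' formula gives
\[
n=\cos\theta\,e_3-\sin\theta\,u\times e_3+(1-\cos\theta)u_3u.
\]
Hence $c\ge\cos\theta$ and $u^\top w=-\sin\theta\,(1-u_3^2)$, so $u^\top\omega=-\sin\theta$. Therefore
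\[
\tfrac{d}{dt}\cos\theta=\tfrac12\operatorname{tr}(R[\omega]_\times)=-\sin\theta\,u^\top\omega=1-\cos^2\theta.
\]
From $\dot n=-\omega\times n$ and $w\times n=cn-e_3$ we get $\dot c=1-c^2$. These are the two angle equations, and they show that the values $0$ and $\pi$ are stationary. Next, $T^\top\dot T=p^\top v=-c\|T\|^2$. The two terms of $v$ are orthogonal, so $\|v\|^2\le(c^2+\sin^2\beta)\|p\|^2=\|T\|^2$. This also excludes escape in finite time.
\end{proof}

\subsection{The motion of an arbitrary point}
Let $J$ be the rotation of the plane by $\pi/2$, let $B$ be the upper left $2\times2$ block of $R^\top$, and put $A=JBJ^\top$. Since $B$ is a block of an orthogonal matrix,
\begin{equation}\label{eq:A}
\|A\|\le1,\qquad \|A-I\|\le\|R-I\|.
\end{equation}

\begin{proposition}[Image flow]\label{prop:point}
Under~\eqref{eq:law}, every $P\in\R^3$ satisfies
\begin{equation}\label{eq:point}
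\dot Z=Z^*-cZ,\qquad \dot q_\perp=AP_\perp-c\,q_\perp-\omega_3Jq_\perp.
\end{equation}
Where $Z,Z^*>0$, it follows that
\begin{equation}\label{eq:image}
\dot s=\frac{Z^*}{Z}\,(As^*-s)-\omega_3Js.
\end{equation}
\end{proposition}
\begin{proof}
Let $y=R^\top P=p+q$. Substituting~\eqref{eq:law} in $\dot q=-v-\omega\times q$ gives
\[
\dot q=-c\,q-\omega_3\,e_3\times q+(c\,y-w\times y).
\]
We have $w\times y=(e_3^\top y)n-(n^\top y)e_3$ and $n^\top y=Z^*$. Hence
\begin{align*}
c\,y-w\times y&=Z^*e_3+(e_3^\top n)y-(e_3^\top y)n\\
&=Z^*e_3+e_3\times(y\times n)\\
&=Z^*e_3+e_3\times R^\top(P\times e_3).
\end{align*}
Since $P\times e_3=(J^\top P_\perp,0)$ and $e_3\times x=(Jx_\perp,0)$, the last term is $(AP_\perp,0)$. This proves~\eqref{eq:point}. In the derivative of $q_\perp/Z$ the terms in $c$ cancel, which gives~\eqref{eq:image}.
\end{proof}

Each feature is thus turned about the principal point and pulled towards $As^*$, which is no farther out than $s^*$. The depths affect only the rate of this pull, so the controller does not need them.

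\section{Region of Attraction with Visibility}\label{sec:roa}
\begin{theorem}[Maximum principle and convergence]\label{thm:main}
Consider a solution of~\eqref{eq:law}.
\begin{enumerate}
\item For every $P$ with $Z_0,Z^*>0$ and every $t\ge0$,
\begin{align}
\|s(t)\|&\le\max\{\|s_0\|,\|s^*\|\},\label{eq:max}\\
Z(t)&\ge\min\{Z_0,Z^*\}.\label{eq:min}
\end{align}
For every $\alpha<\pi/2$, each point that is in $C_\alpha$ at the start and at the goal stays in $C_\alpha$.
\item The solution converges to the goal if and only if $\theta_0<\pi$. In that case
\begin{equation}\label{eq:decay}
\tan\frac\theta2=e^{-t}\tan\frac{\theta_0}2,\qquad
\frac{\|T\|}{1+c}=e^{-t}\frac{\|T_0\|}{1+c_0}.
\end{equation}
\item If $\theta_0<\pi$, the camera centre travels at most $\|T_0\|\,\beta_0/\sin\beta_0$, where the factor is $1$ for $\beta_0=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Define $\mu_0,\mu_1$ by
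\[
\dot\mu_0=-c\mu_0,\quad \mu_0(0)=1,\qquad \dot\mu_1=1-c\mu_1,\quad \mu_1(0)=0.
\]
Both are nonnegative. The function $f=\mu_0+\mu_1-1$ starts at zero and obeys $\dot f=(1-c)-cf$, so $\mu_0+\mu_1\ge1$. The transition matrix of $-cI-\omega_3J$ is $\exp(-\int c)$ times a rotation. Variation of constants in~\eqref{eq:point}, together with $\|A\|\le1$, gives
\[
Z(t)=\mu_0Z_0+\mu_1Z^*,\qquad r(t)\le\mu_0r_0+\mu_1r^*.
\]
All three claims follow.

(ii) By Lemma~\ref{lem:pose} the set $\theta=\pi$ is invariant. If $\theta_0<\pi$, then $c\ge c_0>-1$. The equation for $\theta$ gives $\frac{d}{dt}\tan(\theta/2)=-\tan(\theta/2)$. The logarithmic rates of $\|T\|$ and $1+c$ are $-c$ and $1-c$, which differ by $-1$. This proves~\eqref{eq:decay}.

(iii) If $\beta_0=0$, then $\dot T=-T$. Otherwise $\|T\|$ and $\sin\beta$ both satisfy $\dot f=-cf$, so
\[
\int_0^\infty\!\|v\|\,dt\le\frac{\|T_0\|}{\sin\beta_0}\int_0^\infty\!\sin\beta\,dt=\frac{\|T_0\|\,\beta_0}{\sin\beta_0}.\qedhere
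\]
\end{proof}

The excluded half-turns have measure zero, and some exceptional set is unavoidable for continuous feedback on $\SO$~\cite{bhat2000}. The scene may be any subset of space, and its points may lie on the image border at both ends. In a rectangular image, \eqref{eq:max} protects every point that starts and ends in the inscribed disc about the principal point. Section~\ref{sec:noncircular} treats the rest of the rectangle.

\begin{remark}[Relation to the smooth pose error]
Suppose $u_3=0$. Then $\omega=w=-\sin\theta\,u$, the axis $u$ stays fixed, and
\[
\tfrac{d}{dt}(R^\top T,\ \sin\theta\,u)=-\cos\theta\,(R^\top T,\ \sin\theta\,u).
\]
Up to a length unit, this vector is the pose gradient of~\cite{hafez2026flow}. In the same case $\|A-I\|=1-\cos\theta$. By~\eqref{eq:image}, the error $\|s-s^*\|$ of each feature then decreases whenever it exceeds $(1-\cos\theta)\|s^*\|$.
\end{remark}

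\section{Optimal Detour and Near-Uniqueness}\label{sec:optimal}
\subsection{The price of visibility}
The factor $\beta/\sin\beta$ is about $1.05$ at $30^\circ$, $1.21$ at $60^\circ$ and $1.57$ at $90^\circ$. Two points suffice to force it on every method.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\alpha<\pi/2$, $0<\beta<\pi-2\alpha$ and $\ell>0$. There are two poses at distance $\ell$, with relative rotation and tilt both equal to $\beta$, and two points that are in $C_\alpha$ at both poses, with the following property. On every continuous path between the poses that keeps both points in $C_\alpha$, the camera centre travels at least $\ell\beta/\sin\beta$.
\end{theorem}
\begin{proof}
In a plane with coordinates $(x,y)$, take the circle of radius $\varrho=\ell/(2\sin\beta)$ about the origin. Put points $P_\pm$ on it at polar angles $\pm2\alpha$. Put the cameras on it at polar angles $\pi\pm\beta$, both aimed at $(\varrho,0)$, with orientations that differ by a rotation about the normal of the plane. Their distance is $\ell$. Since $\pi-\beta>2\alpha$, they lie in the half-plane $H=\{x\le\varrho\cos2\alpha\}$ bounded by the line $P_-P_+$. By the inscribed-angle theorem, their axes make the angle $\beta$, and each camera sees both points at angle $\alpha$ from its axis.

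Take a path as in the statement, and rotate each camera centre about the line $P_-P_+$ into $H$. This map is $1$-Lipschitz, fixes the two ends, and preserves the angle subtended by $P_-P_+$. That angle exceeds $2\alpha$ at all points of $H$ in the open disc, so the new path avoids the open disc. It therefore also avoids the ray $\{y=0,\ x\ge0\}$. Its polar angle is then a continuous function with values in $(0,2\pi)$ that changes by $2\beta$, while its radius is at least $\varrho$. Its length is at least $2\beta\varrho=\ell\beta/\sin\beta$.
\end{proof}

The circle in this proof is the Vieth--M\"uller circle of binocular vision. Theorems~\ref{thm:main} and~\ref{thm:lower} show that, in the stated range, knowledge of the scene does not improve the worst-case path length.

\subsection{All scale-free laws with a maximum principle}
Call a $C^1$ law $(v,\omega)(T,R)$ \emph{scale-free} if $v(\lambda T,R)=\lambda v(T,R)$ and $\omega(\lambda T,R)=\omega(T,R)$ for all $\lambda>0$. This says that the law contains no length. The law~\eqref{eq:law} is scale-free, and so are the standard PBVS laws where $\theta<\pi$.

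\begin{theorem}[Near-uniqueness]\label{thm:unique}
Suppose that a scale-free law satisfies~\eqref{eq:max} for small $t\ge0$, from every start and for every point with $Z_0,Z^*>0$. Fix $R$ with $0<\beta<\pi$ and let $\hat w=w/\|w\|$. Then there are $k\ge0$ and $\sigma\in[0,k(1-c)]$ such that, for all $T$,
\[
v=k(-c\,p+w\times p)-\sigma(\hat w^\top p)\hat w,\qquad \omega-kw\in\R e_3.
\]
\end{theorem}
The proof is in Appendix~A. Up to the gain $k$, the tilting motion and the translation in the plane spanned by the two axis directions are forced. In particular, the straight translation $v=-p$ cannot be made to satisfy~\eqref{eq:max} by any rotation law $\omega(R)$.

\section{Convexity of the Visibility Constraint}\label{sec:convex}
Theorem~\ref{thm:main} interpolates between two views. We now show that any number of views can be interpolated. The quantities
\[
Z=a^\top(P-T),\qquad r=\|a\times(P-T)\|
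\]
do not depend on the roll, so in this section a pose is a pair $(T,a)\in\R^3\times S^2$. For any family of points $P_i$, angles $\alpha_i\in(0,\pi/2)$ and depth floors $z_i\ge0$, let
\[
V=\{(T,a):\ r_i\le Z_i\tan\alpha_i,\ Z_i\ge z_i\ \text{for all }i\}.
\]
Define the lift $\Lambda(T,a)=(a,\ a\times T,\ a^\top T)\in\R^7$. For an arbitrary $(a,m,d)\in\R^3\times\R^3\times\R$ with $a\ne0$, define the pose
\[
\Pi(a,m,d)=\Big(\frac{d\,a+m\times a}{\|a\|^2},\ \frac{a}{\|a\|}\Big).
\]
Its centre is rational in $(a,m,d)$, its axis is the ray through $a$, and $\Pi\circ\Lambda$ is the identity. Let $\mathcal K$ be the set of all $(a,m,d)\in\R^7$ such that, for every $i$,
\begin{equation}\label{eq:cone}
\begin{aligned}
\|a\times P_i-m\|&\le(a^\top P_i-d)\tan\alpha_i,\\
z_i\|a\|&\le a^\top P_i-d.
\end{aligned}
\end{equation}
These are second-order cone constraints, so $\mathcal K$ is a convex cone. It omits the two nonconvex equations $\|a\|=1$ and $a^\top m=0$ that lifted poses satisfy.

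\begin{theorem}[Exact convex lift]\label{thm:convex}
For every such family,
\[
\Lambda^{-1}(\mathcal K)=V=\Pi(\mathcal K\cap\{a\ne0\}).
\]
Consequently, let $x_j=(T_j,a_j)\in V$ and $\mu_j\ge0$ be finitely many poses and weights with $\sum_j\mu_ja_j\ne0$. Then the mean
\begin{equation}\label{eq:mean}
\bar x=\Pi\Big(\sum_j\mu_j\Lambda(x_j)\Big)
\end{equation}
lies in $V$.
\end{theorem}
\begin{proof}
At a lifted pose, \eqref{eq:cone} is the definition of $V$. This gives the first equality and, since $\Pi\circ\Lambda$ is the identity, one inclusion of the second.

Conversely, let $(a,m,d)\in\mathcal K$ with $a\ne0$, and let $T$ be the centre of $\Pi(a,m,d)$. Then $a^\top T=d$ and $a\times T=m-(a^\top m)a/\|a\|^2$. Hence
\[
a\times P_i-m=a\times(P_i-T)-\frac{a^\top m}{\|a\|^2}\,a,
\]
and the two terms on the right are orthogonal. At the pose $\Pi(a,m,d)$ we therefore have
\[
\|a\|Z_i=a^\top P_i-d,\qquad \|a\|\,r_i\le\|a\times P_i-m\|.
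\]
Dividing~\eqref{eq:cone} by $\|a\|$ shows that this pose lies in $V$. The last claim holds because $\mathcal K$ is closed under nonnegative combinations.
\end{proof}

The mean~\eqref{eq:mean} does not involve the scene, and it is defined for all weights, not all zero, whenever the axes $a_j$ lie in an open hemisphere. With Bernstein or B-spline weights $\mu_j(t)$, it gives a camera path that is as smooth as the weights and sees every point seen from all its control poses. Likewise, a planner may work in $\mathcal K\cap\{a\ne0\}$: every path there projects to a visible path, and every visible path arises in this way.

\begin{remark}
The law~\eqref{eq:law} is the infinitesimal form of this mean. The derivative of $\Pi(\Lambda(T,a)+\varepsilon\Lambda(0,e_3))$ at $\varepsilon=0$ is
\[
\big(-cT+(a\times e_3)\times T,\ e_3-ca\big),
\]
which equals $(\dot T,\dot a)$ under~\eqref{eq:law}.
\end{remark}

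\section{Noncircular Fields of View}\label{sec:noncircular}
\subsection{Only circular cones have scene-independent paths}
\begin{lemma}[Turning inside a spherical convex body]\label{lem:turn}
Let $C$ be a field of view and $K=C\cap S^2$. Suppose that for every compact $X\subset K$ the set
\[
\mathcal R(X)=\{Q\in\SO:\ QX\subset K\}
\]
is connected. Then $K$ is a spherical cap.
\end{lemma}
The proof is in Appendix~B.

\begin{theorem}[Classification]\label{thm:class}
For a field of view $C$, the following are equivalent:
\begin{enumerate}
\item $C$ is circular;
\item any two poses are joined by a continuous path that keeps in view every point in view at both.
\end{enumerate}
If $C$ is not circular, there are $\varepsilon>0$, a rotation $R_0$ and a finite set $X_0\subset S^2$ such that, for every $D>0$, the scene $DX_0$ is in view at $(0,R_0)$ and at $(0,I)$, and every continuous path between these poses that keeps it in view reaches $\|T\|\ge\varepsilon D$.
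\end{theorem}
\begin{proof}
Let $C$ be circular. If the two axes are not opposite, use~\eqref{eq:mean} with weights $1-t$ and $t$. Lift the path of axes to $\SO$, and finish with a roll. If the axes are opposite, the common visible set is compact. A backward motion of the first camera puts this set in the interior of its cone, and a sufficiently small tilt keeps it there. The previous case then applies.

Let $C$ not be circular. By Lemma~\ref{lem:turn}, some compact $X\subset K$ has a disconnected $\mathcal R(X)$. This set is compact and contains $I$. It is therefore covered by disjoint open sets $O_0\ni I$ and $O_1$, where $O_1$ contains some $Q_1\in\mathcal R(X)$. Every $Q$ in the compact set $F=\SO\setminus(O_0\cup O_1)$ sends some point of $X$ outside $C$. By compactness, there are a finite $X_0\subset X$ and $\varepsilon>0$ with
\[
\max_{x\in X_0}\operatorname{dist}(Qx,C)\ge\varepsilon\qquad\text{for all }Q\in F.
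\]
Put $R_0=Q_1^\top$. Then $DX_0$ is in view at both poses, and every path between them contains a pose with $R^\top\in F$. If $DX_0$ is in view at that pose, then $R^\top x-R^\top T/D\in C$ for all $x\in X_0$, so $\|T\|\ge\varepsilon D$. A path as in (ii) would satisfy this for all $D$, which is impossible because it is bounded.
\end{proof}

The retreat of IBVS under a pure rotation is a defect of that controller~\cite{chaumette1998}. Theorem~\ref{thm:class} describes an excursion that no controller can avoid, and it occurs for every convex image shape except the circular one. Under~\eqref{eq:law}, a pure rotation produces no translation at all.

\subsection{A law for any convex field of view}
By Theorem~\ref{thm:class}, a noncircular camera needs some information about the scene. A bound $D$ on its range is enough. Let $C$ contain the ball of radius $\eta>0$ about $e_3$, and let $\chi$ be a locally Lipschitz function of the pose with values in $[0,1]$. Replace $v$ in~\eqref{eq:law} by $v-\kappa e_3$, where
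\begin{equation}\label{eq:retreat}
\kappa=\frac{\chi}{\eta}\,\|R-I\|\,(2D+\|T\|).
\end{equation}

\begin{theorem}[Visibility by retreat]\label{thm:retreat}
Let $\theta_0<\pi$ and $\gamma=2\tan(\theta_0/2)/\eta$.
\begin{enumerate}
\item The modified law converges to the goal. The rotation is the same as under~\eqref{eq:law}, and
\[
\|T(t)\|\le\frac{2e^{\gamma}}{1+c_0}\,\big(\|T_0\|+2\gamma Dt\big)\,e^{-t}.
\]
\item Let $P$ be in view at the start and at the goal, with $\|P\|\le D$. If $\chi=1$ on a neighbourhood of the poses at which $q\in\partial C$, then $P$ stays in view.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The angular velocity is unchanged and does not depend on $T$. Thus $\|R-I\|=2\sin(\theta/2)\le\eta\gamma e^{-t}$. As in Theorem~\ref{thm:main}(ii), the function $f=e^t\|T\|/(1+c)$ satisfies, almost everywhere,
\[
\dot f\le\frac{e^t\kappa}{1+c}\le\gamma e^{-t}f+\frac{2\gamma D}{1+c_0}.
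\]
Gr\"onwall's inequality gives the bound, and with it existence for all time.

(ii) By~\eqref{eq:point},
\[
\dot q+cq=P+\kappa e_3+\big((A-I)P_\perp-\omega_3Jq_\perp,\ 0\big).
\]
Using~\eqref{eq:A}, $|\omega_3|\le\|R-I\|$ and $\|q\|\le D+\|T\|$, the last vector has norm at most $\|R-I\|(2D+\|T\|)$. Where $\chi=1$ this equals $\eta\kappa$, so $\dot q+cq\in C$. By variation of constants, $q$ cannot leave $C$ during a time interval on which $\chi=1$. A first exit would occur at $\partial C$, and hence inside such an interval.
\end{proof}

With $\chi\equiv1$ the law uses only the pose, $D$ and $\eta$, and it protects all commonly visible points within range $D$. With finitely many tracked features, $\chi$ can vanish unless one of them is near the border, so that the camera retreats only then.

\section{Barriers Without Spurious Critical Points}\label{sec:barrier}
The barrier theorem of~\cite{hafez2026flow} assumes that the cost has no critical point other than the goal in a sublevel set. For a circular image, Proposition~\ref{prop:point} yields a potential for which this holds on every sublevel set. With a length $\bar Z>0$, define on $\{\theta<\pi\}$
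\begin{equation}\label{eq:U}
U=\frac{2\|T\|^2}{\bar Z^2(1+c)^2}+2\tan^2\frac\theta2.
\end{equation}
It is smooth and has compact sublevel sets. At the goal it agrees to second order with the pose term $\|T\|^2/(2\bar Z^2)+1-\cos\theta$ of~\cite{hafez2026flow}. By~\eqref{eq:decay}, $\dot U=-2U$ along~\eqref{eq:law}.

For finitely many points and a floor $z>0$, let $h_j$ run over the margins $\tan^2\alpha-\|s_i\|^2$ and $(Z_i-z)/\bar Z$. Let $b:(0,\infty)\to[0,\infty)$ be $C^2$ and nonincreasing, with $b(0^+)=\infty$ and $b=0$ on $[\delta,\infty)$. The flat-top barrier of~\cite{hafez2026flow} is an example. Let $\Omega$ be the set of poses with $\theta<\pi$ and all margins positive.

\begin{theorem}[Barrier flow for all weights]\label{thm:barrier}
Assume that every margin is at least $\delta$ at the goal. For all $\rho,\mu>0$, the goal is the only critical point in $\Omega$ of
\[
E=\rho\,U+\mu\sum_jb(h_j).
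\]
For any $C^1$ Riemannian metric on $\Omega$, every trajectory of the negative gradient flow of $E$ stays in $\Omega$ and converges to the goal.
\end{theorem}
\begin{proof}
Differentiate $E$ in the direction of the vector field~\eqref{eq:law}. If an image margin is below $\delta$, then $\|s_i\|>\|s_i^*\|$, and the margin increases by~\eqref{eq:image} and $\|A\|\le1$. If a depth margin is below $\delta$, then $0<Z_i<Z_i^*$, and it increases by~\eqref{eq:point}. The derivative of $E$ is therefore at most $-2\rho U$, which is negative except at the goal. The sublevel sets of $E$ are compact subsets of $\Omega$, and LaSalle's principle completes the proof.
\end{proof}

Unlike the cost of~\cite{hafez2026flow}, $E$ has no term $\frac12\|s-s^*\|^2$. Some such change is needed for a result at all weights, since nondegenerate minima of that term persist when $\rho$ is small~\cite{hafez2026fold}.

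\section{Robustness}\label{sec:robust}
Let the realised twist be $(kv+\delta v,\ k\omega+\delta\omega)$, where $(v,\omega)$ is~\eqref{eq:law} at the true pose. Here $k\ge0$, $\delta v$ and $\delta\omega$ are locally bounded measurable functions of time. Let $\phi$ be the angle between $q$ and $e_3$.

\begin{proposition}[Perturbed visibility]\label{prop:robust}
Let $Z_0,Z^*>0$, and let $\alpha:[0,t_1]\to(0,\pi/2)$ be Lipschitz with $\alpha(0)>\phi_0$. Suppose that, almost everywhere,
\begin{equation}\label{eq:robust}
\|\delta v\|+\big(\|\delta\omega_\perp\|-\dot\alpha\big)_+\|q\|\le k\|P\|\sin(\alpha-\phi^*).
\end{equation}
Then $Z>0$ and $\phi<\alpha$ on $[0,t_1]$.
\end{proposition}
\begin{proof}
The Lipschitz function $h=Z\sin\alpha-r\cos\alpha$ starts positive, and we must show that it stays positive. It is the minimum of $\nu^\top q$ over $\nu=(-\tau\cos\alpha,\sin\alpha)$, where $\tau\in\R^2$ is a unit vector. At almost every time, $\dot h$ is thus the derivative of $\nu^\top q$ with a minimising $\tau$ held fixed. For this $\tau$ we have $q=(r\tau,Z)$.

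While $h>0$, the number $g=Z\cos\alpha+r\sin\alpha$ lies in $[0,\|q\|]$, and $q\times\nu$ is orthogonal to $e_3$ with norm $g$. Also $\nu^\top(AP_\perp,Z^*)\ge\|P\|\sin(\alpha-\phi^*)$. By~\eqref{eq:point},
\begin{align*}
\dot h\ge{}&-kc\,h+k\|P\|\sin(\alpha-\phi^*)\\
&-\|\delta v\|+(\dot\alpha-\|\delta\omega_\perp\|)\,g\ \ge\ -kc\,h.
\end{align*}
So $h$ cannot reach zero.
\end{proof}

\begin{corollary}[Wrong scale and held twist]\label{cor:robust}
\leavevmode
\begin{enumerate}
\item Let~\eqref{eq:law} be evaluated with $kT$ in place of $T$, for a constant $k>0$. It still converges whenever $\theta_0<\pi$. In that case every point with $Z_0,Z^*>0$ satisfies
\[
\phi(t)\le\max\{\phi_0,\phi^*\}+|k-1|\,\beta_0,
\]
provided that the right side is below $\pi/2$.
\item For $U_1,D,\zeta>0$ there is $\Delta_0>0$ with the following property. Let the twist~\eqref{eq:law} be sampled and held with a period $\Delta\le\Delta_0$. Then every start with $U\le U_1$ converges. For every $\alpha<\pi/2$, each point that starts in the interior of $C_\alpha$ and has $Z^*>0$, $\|P\|\le D$ and $\|P\|\sin(\alpha-\phi^*)\ge\zeta$ stays in $C_\alpha$ at all times.
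\end{enumerate}
\end{corollary}
\begin{proof}
(i) The rotation is unchanged, and $\frac{d}{dt}\|T\|=-kc\|T\|$ with $c\to1$. We have $\delta v=0$ and $\delta\omega=(1-k)\omega$, so $\|\delta\omega_\perp\|=|k-1|\sin\beta$. Apply Proposition~\ref{prop:robust} with
\[
\alpha=\max\{\phi_0,\phi^*\}+|k-1|(\beta_0-\beta)+\varepsilon
\]
and let $\varepsilon\to0$.

(ii) The law vanishes at the goal, which is the only zero of $U$ and is a nondegenerate minimum. So $\|\xi\|^2\le c_1U$ on the compact set $\{U\le U_1\}$. For small $\Delta$, a hold that begins in this set stays in $\{U\le2U_1\}$. Taylor's formula then gives
\[
U(t)\le(1-2t+c_2t^2)U(0)\le(1-t)U(0)
\]
for $0\le t\le\Delta$. This proves invariance and convergence. The held twist differs from~\eqref{eq:law} at the current pose by at most $c_3\Delta$, and $\|q\|\le D+\|T\|$ is bounded. The constants $c_j$ depend only on $U_1$ and $\bar Z$. For small $\Delta$, \eqref{eq:robust} therefore holds with $k=1$ and constant $\alpha$.
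\end{proof}

For example, a $10\%$ scale error at a tilt of $30^\circ$ costs at most $3^\circ$ of half-aperture, whatever the depths. In (ii), the admissible period depends on the clearance at the goal and not on how close to the border a feature starts.

\section{Discussion}\label{sec:discussion}
\begin{table}[t]
\caption{Assumptions of the results. The camera is free-flying and the scene is static throughout.}
\label{tab:status}
\centering\scriptsize\setlength{\tabcolsep}{3pt}
\begin{tabular}{p{3.1cm}p{1.5cm}p{3.4cm}}
\toprule
Result & Field of view & Further assumptions\\
\midrule
Thm.~\ref{thm:main} (visibility, convergence, path length) & circular & exact pose, $\theta_0<\pi$\\
Thm.~\ref{thm:lower} (lower bound) & circular & $0<\beta<\pi-2\alpha$\\
Thm.~\ref{thm:unique} (near-uniqueness) & all circular ones at once & scale-free $C^1$ law, $0<\beta<\pi$\\
Thm.~\ref{thm:convex} (convex lift, mean) & circular & nonzero mean axis\\
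Thm.~\ref{thm:class} (classification) & any & none\\
Thm.~\ref{thm:retreat} (retreat) & any, with $e_3$ interior & exact pose, $\theta_0<\pi$, range bound\\
Thm.~\ref{thm:barrier} (barrier flow) & circular & exact pose, $\theta_0<\pi$, barriers inactive at the goal\\
Cor.~\ref{cor:robust} (scale, hold) & circular & stated margins, short hold\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{What is guaranteed} Table~\ref{tab:status} collects the assumptions. No guarantee needs a computation for the particular target. Because Theorem~\ref{thm:main} covers untracked points, a pose estimator may switch freely among the points common to the initial and desired views.

\paragraph*{The role of image feedback} With an exact pose and a circular field of view, image feedback is needed neither for convergence nor for visibility. It remains useful when the pose is inaccurate, when the corners of a rectangular image matter, or when a particular scene allows a path shorter than the worst case.

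\paragraph*{Limitations} Being in view means lying in the viewing cone. Occlusion, obstacles and joint limits are not treated, and we report no experiments. The length bound diverges as $\beta_0\to\pi$, and for a fixed aperture we prove it optimal only for $\beta_0<\pi-2\alpha$. Optimality is in the worst case over scenes and starts, and it concerns the path of the camera centre. The constants in Theorem~\ref{thm:retreat} are not optimised, and the period in Corollary~\ref{cor:robust}(ii) is not explicit.

\section{Conclusion}\label{sec:conclusion}
Given the exact pose of a free-flying camera with a circular field of view, a polynomial feedback reaches the goal from every rotation error below $180^\circ$ and keeps in view everything common to the two views. Its detour is worst-case optimal for tilts below $\pi-2\alpha$, and it is the infinitesimal form of a mean under which visibility constraints are preserved. No other convex field of view allows scene-independent visible paths between all poses, although a range bound restores the guarantee. Whether the convex lift can also express occlusion or joint limits is open.

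\section*{Disclosure of AI use}
This manuscript, including its proofs, was written by an AI system (Claude, Anthropic).

\appendix
\section*{Appendix A: Proof of Theorem~\ref{thm:unique}}
Letting $\lambda\to0$ in the definition of a scale-free law shows that $\omega$ depends only on $R$, and that $v=-Fp$ for a matrix $F=F(R)$. Since $p=R^\top P-q$,
\[
\dot q=NP-Mq,\qquad N=FR^\top,\qquad M=F+[\omega]_\times.
\]
For fixed $R$, the vectors $P$ and $q$ can be chosen independently, because $T$ is free. With $l=(s,-\|s\|^2)$ we have $Z\,s^\top\dot s=l^\top\dot q$. By~\eqref{eq:max}, this is nonpositive whenever $\|s^*\|\le\|s\|$ and $Z,Z^*>0$. Letting $Z\to0$, and separately $Z^*\to0$, gives
\begin{equation}\label{eq:split}
l^\top N(s^*,1)\le0\le l^\top M(s,1)\qquad(\|s^*\|\le\|s\|).
\end{equation}

For any matrix $W=\left[\begin{smallmatrix}W_\perp&g\\ h^\top&W_{33}\end{smallmatrix}\right]$,
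\[
l^\top W(s,1)=g^\top s+\big(s^\top W_\perp s-W_{33}\|s\|^2\big)-\|s\|^2h^\top s.
\]
If this polynomial does not change sign, its linear and cubic parts vanish, so $g=h=0$. Taking $s^*=s$ in~\eqref{eq:split}, we see that $M$ and $N$ are block diagonal. With $k=N_{33}$, \eqref{eq:split} now says
\begin{equation}\label{eq:blocks}
\|N_\perp\|\le k,\qquad s^\top M_\perp s\ge M_{33}\|s\|^2\quad\text{for all }s.
\end{equation}

From $F=NR$ we get $Fn=ke_3$ and $F^\top e_3=kn$. The vector $M^\top e_3=kn-\omega\times e_3$ is parallel to $e_3$. Hence $M_{33}=kc$ and $\omega\times e_3=k(n-ce_3)=k\,w\times e_3$. This gives $\omega=kw+\omega_3e_3$ for some $\omega_3$. Put
\[
S=F-k(cI-[w]_\times)=M-kcI-\omega_3[e_3]_\times.
\]
The second expression gives $Se_3=S^\top e_3=0$. The first, with $w\times n=cn-e_3$, gives $Sn=0$. Since $e_3$ and $n$ span the plane orthogonal to $\hat w$, we have $S=f\hat w^\top$ with $f\perp e_3$.

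The second inequality in~\eqref{eq:blocks} becomes $(s^\top f_\perp)(s^\top\hat w_\perp)\ge0$ for all $s$. Thus $f=\sigma\hat w$ with $\sigma\ge0$. Finally, $R\hat w$ is a unit vector orthogonal to $e_3$, and $NR\hat w=F\hat w=(kc+\sigma)\hat w$. The first inequality in~\eqref{eq:blocks} gives $kc+\sigma\le k$. \hfill$\square$

\section*{Appendix B: Proof of Lemma~\ref{lem:turn}}
The set $K$ lies in an open hemisphere, and central projection maps it to a planar convex body. So $\partial K$ is homeomorphic to a circle, and each geodesic ray of length $\pi$ from an interior point meets $\partial K$ exactly once. Let $d$ be the spherical distance and $L<\pi$ the diameter of $K$. Call $x,y\in K$ \emph{diametral} if $d(x,y)=L$. Both points of such a pair lie on $\partial K$.

\emph{Step 1: every boundary point belongs to a diametral pair.} Fix a diametral pair $X=\{x,y\}$. The set $\mathcal R(X)$ contains the identity and the half-turn that exchanges $x$ and $y$. Suppose that $x'\in\partial K$ belongs to no diametral pair, and choose a homeomorphism $f:\partial K\setminus\{x'\}\to\R$. Then $Q\mapsto f(Qx)-f(Qy)$ is continuous on $\mathcal R(X)$, never vanishes, and takes both signs. This contradicts connectedness.

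\emph{Step 2: the largest cap in $K$ is unique.} Let $\mathcal N$ be the compact set of unit vectors $\nu$ with $\nu^\top x\ge0$ on $C$, and put $m(z)=\min_{\nu\in\mathcal N}\nu^\top z$. A cap with centre $z$ and radius $r<\pi/2$ lies in $K$ exactly when $m(z)\ge\sin r$. The function $m$ is concave and positively homogeneous, and its maximum on $S^2$ lies in $(0,1)$. If it had two maximisers, their normalised sum would have a larger value. So there is a unique largest cap $K_0\subset K$. Let $z$ be its centre and $r$ its radius. Every rotation $Q$ with $QK_0\subset K$ fixes $z$.

\emph{Step 3: the contact directions lie in no open half-circle.} For a unit vector $\tau\perp z$, let $\varrho(\tau)\ge r$ be the distance from $z$ to $\partial K$ in the direction $\tau$. Let $\Gamma$ be the closed set of directions with $\varrho(\tau)=r$. Every $\nu\in\mathcal N$ that attains $m(z)$ has the form $\sin r\,z-\cos r\,\tau$. It is orthogonal to the point $\cos r\,z+\sin r\,\tau$ of $K_0$, so that point lies on $\partial K$ and $\tau\in\Gamma$.

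Suppose that some $\tau_0\perp z$ had $\tau_0^\top\tau>0$ for all $\tau\in\Gamma$. The one-sided derivative of $m$ at $z$ along $-\tau_0$ is the minimum of $-\nu^\top\tau_0=\cos r\,\tau_0^\top\tau$ over the compact set of attaining $\nu$. It would be positive, which contradicts the choice of $z$.

\emph{Step 4: two contact directions are opposite.} Let $\tau_1,\tau_2\notin\Gamma$ and $r'=\min\{\varrho(\tau_1),\varrho(\tau_2)\}>r$. Take
\[
X=K_0\cup\{\cos r'\,z+\sin r'\,\tau_1\}.
\]
By Step~2, the map $Q\mapsto Q\tau_1$ sends $\mathcal R(X)$ onto $\{\tau:\varrho(\tau)\ge r'\}$. This set is therefore connected. It contains $\tau_1$ and $\tau_2$ and misses $\Gamma$. So the complement of $\Gamma$ is connected, and $\Gamma$ is a closed arc or the whole circle. By Step~3 its length is at least $\pi$, so it contains a pair $\pm\tau$.

\emph{Step 5: $K=K_0$.} For $y\in K$, the largest distance from $y$ to a point of $K_0$ is $\min\{\pi,d(y,z)+r\}$. It is at most $L<\pi$, so
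\begin{equation}\label{eq:diam}
d(y,z)+r\le L\qquad\text{for all }y\in K.
\end{equation}
Let $x$ be the boundary point in the direction $\tau$ of Step~4, and let $y$ be a diametral partner of $x$, given by Step~1. Then
\[
L=d(x,y)\le r+d(z,y)\le L.
\]
So $z$ lies on the shortest arc from $x$ to $y$, and $y$ is the boundary point in the direction $-\tau$. Since $-\tau\in\Gamma$, we get $L=2r$. Now~\eqref{eq:diam} gives $K\subset K_0$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{chaumette2006} F.~Chaumette and S.~Hutchinson, ``Visual servo control, part I: Basic approaches,'' \emph{IEEE Robot. Autom. Mag.}, vol.~13, no.~4, pp.~82--90, 2006.
\bibitem{chaumette1998} F.~Chaumette, ``Potential problems of stability and convergence in image-based and position-based visual servoing,'' in \emph{The Confluence of Vision and Control}. Springer, 1998, pp.~66--78.
\bibitem{colotti2024} A.~Colotti \emph{et al.}, ``Determination of all stable and unstable equilibria for image-point-based visual servoing,'' \emph{IEEE Trans. Robot.}, vol.~40, pp.~3406--3424, 2024.
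\bibitem{malis1999} E.~Malis, F.~Chaumette, and S.~Boudet, ``2 1/2 D visual servoing,'' \emph{IEEE Trans. Robot. Autom.}, vol.~15, no.~2, pp.~238--250, 1999.
\bibitem{corke2001} P.~I. Corke and S.~A. Hutchinson, ``A new partitioned approach to image-based visual servo control,'' \emph{IEEE Trans. Robot. Autom.}, vol.~17, no.~4, pp.~507--515, 2001.
\bibitem{gans2007} N.~R. Gans and S.~A. Hutchinson, ``Stable visual servoing through hybrid switched-system control,'' \emph{IEEE Trans. Robot.}, vol.~23, no.~3, pp.~530--540, 2007.
\bibitem{kermorgant2014} O.~Kermorgant and F.~Chaumette, ``Dealing with constraints in sensor-based robot control,'' \emph{IEEE Trans. Robot.}, vol.~30, no.~1, pp.~244--257, 2014.
\bibitem{hafez2026flow} A.~H. Abdul Hafez, ``Convergence of hybrid visual servoing as a gradient flow: Weight thresholds and certified regions of attraction,'' arXiv:2611.39273, 2026.
\bibitem{hafez2026fold} A.~H. Abdul Hafez, ``How a small pose term removes the local minima of image-based visual servoing: A saddle-node analysis of hybrid 2D/3D control,'' arXiv:2612.15817, 2026.
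\bibitem{hafez2026view} A.~H. Abdul Hafez and S.~Alqaraleh, ``Keeping features in view: Interval-certified visibility and convergence of hybrid visual servoing under sampled-data control,'' arXiv:2612.17563, 2026.
\bibitem{chesi2004switch} G.~Chesi, K.~Hashimoto, D.~Prattichizzo, and A.~Vicino, ``Keeping features in the field of view in eye-in-hand visual servoing: A switching approach,'' \emph{IEEE Trans. Robot.}, vol.~20, no.~5, 2004.
\bibitem{cowan2002} N.~J. Cowan, J.~D. Weingarten, and D.~E. Koditschek, ``Visual servoing via navigation functions,'' \emph{IEEE Trans. Robot. Autom.}, vol.~18, no.~4, pp.~521--533, 2002.
\bibitem{cowan2005} N.~J. Cowan and D.~E. Chang, ``Geometric visual servoing,'' \emph{IEEE Trans. Robot.}, vol.~21, no.~6, 2005.
\bibitem{mezouar2002} Y.~Mezouar and F.~Chaumette, ``Path planning for robust image-based control,'' \emph{IEEE Trans. Robot. Autom.}, vol.~18, no.~4, pp.~534--549, 2002.
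\bibitem{chesi2009} G.~Chesi, ``Visual servoing path planning via homogeneous forms and LMI optimizations,'' \emph{IEEE Trans. Robot.}, vol.~25, no.~2, pp.~281--291, 2009.
\bibitem{cunha2011} R.~Cunha, C.~Silvestre, J.~Hespanha, and A.~P. Aguiar, ``Vision-based control for rigid body stabilization,'' \emph{Automatica}, vol.~47, no.~5, 2011.
\bibitem{thuilot2002} B.~Thuilot, P.~Martinet, L.~Cordesses, and J.~Gallice, ``Position based visual servoing: Keeping the object in the field of vision,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 2002.
\bibitem{chesi2004large} G.~Chesi and A.~Vicino, ``Visual servoing for large camera displacements,'' \emph{IEEE Trans. Robot.}, vol.~20, no.~4, pp.~724--735, 2004.
\bibitem{kahl2008} F.~Kahl and R.~Hartley, ``Multiple-view geometry under the $L_\infty$-norm,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~30, no.~9, 2008.
\bibitem{horowitz2014} M.~B. Horowitz, N.~Matni, and J.~W. Burdick, ``Convex relaxations of SE(2) and SE(3) for visual pose estimation,'' arXiv:1401.3700, 2014.
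\bibitem{ramachandran2023} A.~Ramachandran, K.~Shu, and A.~L. Wang, ``Hidden convexity, optimization, and algorithms on rotation matrices,'' arXiv:2304.08596, 2023.
\bibitem{lee2017} U.~Lee and M.~Mesbahi, ``Constrained autonomous precision landing via dual quaternions and model predictive control,'' \emph{J. Guid. Control Dyn.}, vol.~40, no.~2, 2017.
\bibitem{pottmann2001} H.~Pottmann and J.~Wallner, \emph{Computational Line Geometry}. Springer, 2001.
\bibitem{kavan2008} L.~Kavan, S.~Collins, J.~\v{Z}\'ara, and C.~O'Sullivan, ``Geometric skinning with approximate dual quaternion blending,'' \emph{ACM Trans. Graph.}, vol.~27, no.~4, 2008.
\bibitem{robinson1941} C.~V. Robinson, ``A characterization of the disc,'' \emph{Bull. Amer. Math. Soc.}, vol.~47, no.~10, 1941.
\bibitem{bhat2000} S.~P. Bhat and D.~S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Syst. Control Lett.}, vol.~39, no.~1, pp.~63--70, 2000.
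\end{thebibliography}
\end{document}
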